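# Sharp Limits of Mixture-Model Estimation of Connected Anomalies

Claude

*Autonomous unpublished manuscript*

## Abstract

Many problems in network analysis ask for a connected set of vertices whose observations have an elevated mean. The maximum likelihood estimate of such an anomaly tends to be too large. Chitra, Ding, Lee and Raphael correct its size by fitting a Gaussian mixture and returning the connected set of the fitted size with the largest total responsibility. We determine when this set is also in the right place.

Let the anomaly have mean $\mu\to\infty$ and occupy a fraction $\alpha\to0$ of the $n$ vertices, with $\alpha\ge n^{-1/5}$ and $\mu\le\log n$. On a graph with volume growth exponent $d<2$, the estimator is always consistent. For $d\ge2$ it has a sharp threshold at
$$\mu^2=\frac{2\log(1/\alpha)}{2d-1-2\sqrt{d^2-2d}} .$$
Below the threshold its size is still correct. However, it finds only between one half and two thirds of a square in the planar grid, and a vanishing fraction of a cube in higher dimensions. On expanders it fails for every anomaly until the signal is strong enough to ignore the graph. These losses are avoidable: with raw observations in place of responsibilities, $\mu\to\infty$ suffices on every bounded-degree graph.

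## 1 Introduction

Locating a connected region of unusual activity is a basic task in disease surveillance [1] and in the analysis of biological networks [2]. Its standard model places a unit-variance normal observation at each vertex of a graph, with mean $\mu$ on an unknown connected *anomaly* and mean zero elsewhere [3].

Reyna et al. [4] observed that the maximum likelihood estimator (MLE) overestimates the size of a connected anomaly. Chitra, Ding, Lee and Raphael [5] related this bias to the number of candidate sets containing the anomaly. Generalizing the NetMix algorithm of [4], they proposed a two-step estimator. The first step fits a Gaussian mixture model (GMM). This gives an estimate of the size and a posterior probability, or *responsibility*, for each vertex. The second step selects the candidate of the estimated size with the largest total responsibility.

Two guarantees are proved for this estimator in [5], both for $\mu\ge C\sqrt{\log n}$. Its size is asymptotically unbiased for every anomaly family (Corollary 1), and it recovers most of an *unstructured* anomaly (Corollary 2). At that signal strength every anomalous observation exceeds every other observation, so the structure is not needed. This leaves two questions. (1) How far can the signal be lowered when the anomaly is connected? (2) Does a correct size lead to a correct set?

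We answer the first question with a sharp threshold that depends only on the volume growth of the graph. The critical dimension is two. The answer to the second question is no: the estimator can have the right size and be almost disjoint from the anomaly. We then show that the relaxation used for the experiments in [5] can lose even the size guarantee, and that a change of objective removes the threshold. Proofs are in the Appendix.

To our knowledge, no recovery threshold was known for this estimator on the connected family. Later work has studied other procedures. NetMix2 [6] modifies both steps of NetMix. Wang, Neill and Chen [7] recalibrate nonparametric scan statistics, and bound from below the number of significant vertices that a connected set collects by chance. Wang and Zheng [8] give near-minimax rates for lattice regions of linear size under shape constraints.

Our analysis draws on the theory of greedy lattice animals [9, 10, 11], in which the sharp condition for linear growth was found recently [12]. That theory concerns the largest weight of a connected set when weights are identically distributed. Our question concerns the location of the maximizer when a signal is planted.

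## 2 Background: Connected Anomalies and Mixture-Model Estimation

### 2.1 Problem Formulation

Let $G=(V,E)$ be a connected graph with $n$ vertices, and let $\mathcal C_G$ be the family of its nonempty connected vertex sets. An anomaly $A\in\mathcal C_G$ has size $k=\alpha n$. Following [5], we observe
$$X_v=\mu\,1(v\in A)+Z_v,\qquad Z_v\overset{\text{i.i.d.}}{\sim}N(0,1).$$
We consider sequences of instances with $n\to\infty$ and assume throughout that
$$\alpha\to0,\qquad \alpha\ge n^{-1/5},\qquad \mu\to\infty,\qquad \mu\le\log n. \tag{1}$$
Both limits may be arbitrarily slow. The last condition is a convenience, since all our thresholds are $O(\sqrt{\log n})$. We write
$$L=\log\frac{1-\alpha}{\alpha}\sim\log\frac1\alpha .$$

An estimator $\widehat A$ *recovers* $A$ if $|\widehat A\triangle A|=o_P(k)$, that is, if $|\widehat A\triangle A|/k\to0$ in probability. "With high probability" (w.h.p.) means with probability tending to one. Let $B(v,\ell)$ be the closed ball of radius $\ell$ around $v$.

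**Definition.** The graph $G$ has *dimension* $d\in[1,\infty)$ if there is a constant $K\ge 2$, independent of $n$, such that
$$K^{-1}\min(\ell^d,n)\le|B(v,\ell)|\le K\ell^d$$
for all vertices $v$ and integers $\ell\ge1$. It has *dimension* $\infty$ if instead $|B(v,1)|\le K$ and $|B(v,\ell)|\ge K^{-1}\min(e^{\ell/K},n)$.

The grid $[m]^d$ has dimension $d$. Bounded-degree expanders and complete binary trees have dimension $\infty$. We fix $\varepsilon\in(0,1)$, and use $c,C$ for positive constants depending only on $d,K,\varepsilon$.

### 2.2 The GMM-based Estimator

Let $\phi$ be the standard normal density, and let $f_{a,m}(x)=(1-a)\phi(x)+a\phi(x-m)$. Let $(\widehat\alpha,\widehat\mu)$ maximize $\prod_v f_{a,m}(X_v)$ over $[0,1]\times[0,\infty)$. The responsibilities are
$$\widehat r_v=\frac{\widehat\alpha\,\phi(X_v-\widehat\mu)}{f_{\widehat\alpha,\widehat\mu}(X_v)} .$$
Let $\widehat k\in[n]$ be any integer, possibly depending on the data, with $|\widehat k-\widehat\alpha n|\le\sqrt{n\log n}$. The estimator of [5] is
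$$\widehat A_{\rm GMM}\in\operatorname*{argmax}_{S\in\mathcal C_G,\ |S|=\widehat k}\ \sum_{v\in S}\widehat r_v. \tag{2}$$
In [5] the maximum runs over a window of sizes around $\widehat\alpha n$. A maximizer over a window is also a maximizer among sets of its own size, so (2) covers every window of half-width at most $\sqrt{n\log n}$.

The first step works throughout the regime (1). Lemma 1 in the Appendix shows that $|\widehat k-k|\le\sqrt n\log^3n$ with probability $1-O(1/n)$. In particular,
$$E|\widehat A_{\rm GMM}|=(1+o(1))\,k .$$
The failures below come from the second step, and they persist if the true $\alpha$ and $\mu$ are supplied.

## 3 Relating Recovery to the Dimension of the Graph

For $2\le d<\infty$ put $s_d=d-\sqrt{d^2-2d}\in(1,2]$, and put $s_\infty=1$. Define
$$\mu_d=\sqrt{\frac{2L}{2s_d-1}} .$$
First, we show that the estimator succeeds above $\mu_d$.

**Theorem 1.** *Let $G$ have dimension $d$. Suppose that $d<2$, or that $2\le d\le\infty$ and $\mu\ge(1+\varepsilon)\mu_d$. Then $\widehat A_{\rm GMM}$ recovers every anomaly $A\in\mathcal C_G$ of size $k$.*

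Our main result is the matching lower bound, which holds on every graph of the given dimension. Call $A$ *thick* if some connected set of $o(k)$ vertices comes within distance $o(\mu^2)$ of every vertex of $A$. For example, a cube in a grid of dimension at least two is thick. To see this, take one face of the cube, together with the lines perpendicular to it through a sublattice of spacing $\lceil\mu\rceil$.

**Theorem 2.** *Let $G$ have dimension $2\le d\le\infty$, and let $\mu\le(1-\varepsilon)\mu_d$.*

*(a) If $d>2$, then $G$ contains a thick anomaly of size $k$, and every thick anomaly satisfies*
$$|\widehat A_{\rm GMM}\cap A|=o_P(k).$$

*(b) If $d=2$, then $G$ contains an anomaly of size $k$ with $|\widehat A_{\rm GMM}\setminus A|\ge ck$ w.h.p.*

*(c) If $d=\infty$, then every anomaly of size $k$ has $|\widehat A_{\rm GMM}\setminus A|\ge ck$ w.h.p.*

The following informal calculation explains the threshold. Up to a constant factor, the responsibility of an observation $x$ is
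$$w(x)=\min\{1,e^{\mu(x-x^*)}\},\qquad x^*=\frac\mu2+\frac L\mu. \tag{3}$$
Suppose $\mu\le t\mu\le x^*$. Noise values above $t\mu$ lie about $e^{t^2\mu^2/(2d)}$ steps apart, and each is worth $e^{(t-1)\mu^2}$ typical anomalous vertices. A path collecting them therefore earns about $e^{\mu^2\psi(t)}w(\mu)$ per step, where
$$\psi(t)=t-1-\frac{t^2}{2d}.$$
This quadratic reaches zero only when $d\ge2$, and its first root is $s_d$. The condition $s_d\mu\le x^*$ is exactly $\mu\le\mu_d$.

Comparing total scores does not prove Theorem 2, because a few large values inside $A$ can outweigh all of this noise. We use an exchange argument, which shows that the estimator is an almost minimal Steiner tree on its own large observations.

**Main Lemma.** *Under the assumptions of Theorem 2, there is a constant $\delta>0$ such that the following holds with*
$$y=\begin{cases}\mu-\mu^{-1/2},&d=2,\\ \mu+\delta\mu,&2<d<\infty,\\ \mu+\delta\sqrt L,&d=\infty.\end{cases}$$
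*For each fixed $\theta\in(0,1)$, w.h.p. every $T\in\mathcal C_G$ containing $\{v\in\widehat A_{\rm GMM}:X_v>y\}$ has $|T|\ge(1-\theta)k$.*

In the critical dimension the cutoff $y$ is essentially the median of the anomalous observations. This lets us identify how much of a planar anomaly is found.

**Theorem 3.** *Let $G=[m]^2$, let $A$ be a square, and let $\mu\le(1-\varepsilon)\sqrt{2L/3}$. Let $\mathrm{St}$ be the least size of a connected subset of $A$ containing $\{v\in A:X_v>\mu\}$. Then*
$$|\widehat A_{\rm GMM}\cap A|=\mathrm{St}+o_P(k),\qquad \tfrac12k-o_P(k)\le\mathrm{St}\le\tfrac23k+o_P(k).$$

The distribution of $\mathrm{St}$ does not depend on $\mu$. Over this whole range, a stronger signal gives no asymptotic gain in the fraction recovered.

For common graphs, the theorems read as follows.

- **Paths** (the interval family). Recovery holds throughout (1).
- **The planar grid.** The threshold is $\mu^2=\frac23L$. Below it, asymptotically at least a third of a square is missed.
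- **The three-dimensional grid.** The threshold is $\mu^2=2L/(5-2\sqrt3)\approx1.302L$. Below it, almost all of a cube is missed.
- **Expanders.** The threshold is $\mu^2=2L$ for every anomaly. This is also the threshold for recovering an unstructured anomaly [13], so to first order the estimator gains nothing from connectivity.

If $\alpha=n^{-\beta}$ with $0<\beta\le1/5$, then $\mu_d^2\sim2\beta\log n/(2s_d-1)$. A recovery guarantee covering such anomalies in dimension $d\ge2$ must therefore keep a hypothesis of the form $\mu\ge C\sqrt{\log n}$, and we obtain the best constant. The failure also occurs when $\alpha$ is fixed, as it is in [5].

**Corollary 1.** *Let $d\ge3$ be an integer and let $\eta>0$. There is a constant $\mu_0$ with the following property. If $\alpha<1/2$ and $\mu$ are fixed and $\mu_0\le\mu\le(1-\varepsilon)\mu_d$, then cubes $A\subseteq[m]^d$ with $|A|/n\to\alpha$ satisfy*
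$$\limsup_{n\to\infty}\frac{E|\widehat A_{\rm GMM}\cap A|}{|A|}\le\eta .$$

These results concern small $\alpha$ and large $\mu$. They do not contradict the simulations in [5], where $\alpha\approx0.05$ and $\mu_2$ is only about $1.4$.

## 4 Changing the Objective

### 4.1 Shifted Responsibilities

For the connected family, the experiments in [5, Appendix E] replace the size constraint by a penalty:
$$\widetilde A_{\rm GMM}\in\operatorname*{argmax}_{S\in\mathcal C_G}\sum_{v\in S}(\widehat r_v-\tau),$$
where $\tau$ is chosen so that exactly $\widehat k$ responsibilities exceed it. The resulting set is expected there to have size close to $\widehat k$. In low dimensions this fails all the way up to the unstructured threshold, even for intervals.

**Theorem 4.** *Let $G$ have dimension $d\le5$, and let $\mu\le(1-\varepsilon)\sqrt{2L}$. Then $|\widetilde A_{\rm GMM}|=o_P(k)$ for every anomaly of size $k$.*

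### 4.2 Raw Observations

The log-odds of $\widehat r_v$ are an increasing affine function of $X_v$. Summing log-odds in (2) therefore gives
$$\widehat A_{\rm lin}\in\operatorname*{argmax}_{S\in\mathcal C_G,\ |S|=\widehat k}\ \sum_{v\in S}X_v .$$
Maximizing the raw score at an estimated size is the approach of NetMix2 [6]. A standard union bound shows that it has no growing threshold.

**Proposition 1.** *Suppose $|B(v,1)|\le K$ for all $v$. Then every anomaly of size $k$ satisfies $|\widehat A_{\rm lin}\triangle A|\le Ck/\mu^2$ w.h.p.*

Thus every anomaly in Theorems 2–4 can be recovered. For a cube in dimension three with $\mu\le(1-\varepsilon)\mu_3$, the estimators $\widehat A_{\rm lin}$ and $\widehat A_{\rm GMM}$ use the same size and the same ranking of vertices, yet return almost disjoint sets.

## 5 Conclusion

We have determined, with the sharp constant, the signal strength at which the GMM-based estimator recovers connected anomalies. Its size is correct at much weaker signals. In dimension two and above, however, summing responsibilities makes it profitable to abandon typical anomalous vertices in order to reach extreme noise values. Size bias alone is therefore not a reliable measure of an anomaly estimator.

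Two extensions remain open. One is the behavior at $\mu=(1+o(1))\mu_d$. The other is the range $\alpha<n^{-1/5}$, where errors in the mixture fit eventually matter. We have not optimized the exponent $1/5$.

# Appendix

We take $n$ sufficiently large, and write $\widehat A=\widehat A_{\rm GMM}$ and $\widehat r(S)=\sum_{v\in S}\widehat r_v$. The following elementary facts are used repeatedly.

- A connected set of $m$ vertices has a *tour*: a walk of at most $2m$ vertices that visits exactly this set. It can also be enlarged or shrunk one vertex at a time while staying connected.
- $|B(v,\ell)|\le K^\ell$.
- The normal tail satisfies $\bar\Phi(x)\le e^{-x^2/2}$ for $x\ge0$, and $\bar\Phi(x)\ge ce^{-x^2/2}/x$ for $x\ge1$.
- $x^*\ge\sqrt{2L}$, and $w(x)\ge\alpha$ for $x\ge\mu/2$.
- $w(x+h)\le e^{\mu h}w(x)$ for $h\ge0$, with equality if $x+h\le x^*$.

## A Preliminary Lemmas

The first lemma uses the standard Hellinger argument for maximum likelihood [14], adapted to observations that are not identically distributed.

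**Lemma 1.** *With probability $1-O(1/n)$,*
$$|\widehat k-k|\le\sqrt n\log^3n=o(\alpha k),\qquad \tfrac13w(X_v)\le\widehat r_v\le2w(X_v)\ \text{ for all }v .$$

*Proof.* Put $f=f_{\alpha,\mu}$ and $\widehat f=f_{\widehat\alpha,\widehat\mu}$. With probability $1-O(1/n)$, all $|X_v|\le2\log n$. We may then assume $\widehat\mu\le2\log n$. Indeed, lowering a larger value increases the likelihood if $\widehat\alpha>0$, and changes nothing if $\widehat\alpha=0$.

Let $\mathcal F$ consist of the densities $f_{a,m}$ with $a\in n^{-1}\mathbb Z\cap[0,1]$ and $m\in n^{-2}\mathbb Z\cap[0,2\log n]$. Then $|\mathcal F|\le n^4$. Choose $g=f_{a,m}\in\mathcal F$ with
$$0\le a-(1-1/n)\widehat\alpha\le1/n,\qquad |m-\widehat\mu|\le n^{-2}.$$
Each mixture weight of $g$ is at least $1-1/n$ times that of $\widehat f$. Hence $\|g-\widehat f\|_1\le3/n$ and
$$\prod_v\frac{g(X_v)}{f(X_v)}\ge\prod_v\frac{g(X_v)}{\widehat f(X_v)}\ge(1-1/n)^ne^{-4(\log n)/n}\ge\frac14 .$$

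The average of the densities of the $X_v$ is $f$. For each fixed $g\in\mathcal F$, independence and the AM–GM inequality therefore give
$$E\prod_v\sqrt{\frac{g(X_v)}{f(X_v)}}\le\Big(\int\sqrt{fg}\Big)^n\le e^{-n\|f-g\|_1^2/8}.$$
By Markov's inequality and a union bound, with probability $1-O(n^{-2})$ no $g\in\mathcal F$ with $\|g-f\|_1\ge7\sqrt{\log n/n}$ has likelihood ratio at least $1/4$. Thus $\|\widehat f-f\|_1\le8\sqrt{\log n/n}$.

The region $|x|>3\log n$ contributes $o(1/n)$ to the first two moments of both densities. It follows that
$$|\widehat\alpha\widehat\mu^j-\alpha\mu^j|\le\xi:=Cn^{-1/2}\log^{5/2}n,\qquad j=1,2.$$
Both moments thus have relative error $O(\xi/\alpha)=o(1)$. Taking ratios gives $|\widehat\alpha-\alpha|=O(\xi)$ and $|\widehat\mu-\mu|=O(\mu\xi/\alpha)$. The first claim follows, since $\alpha k\ge n^{3/5}$.

The log-odds of $\widehat r_v$ are $\widehat\mu X_v-\widehat\mu^2/2-\log((1-\widehat\alpha)/\widehat\alpha)$. They differ from $\mu(X_v-x^*)$ by $O(\xi\log^2n/\alpha)=o(1)$, uniformly in $v$. The second claim follows because $1/(1+e^{-z})$ lies between $\frac12\min(1,e^z)$ and $\min(1,e^z)$. ∎

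From now on, pathwise arguments take place on the event of Lemma 1.

**Lemma 2.** *Let $\ell\ge1$ be an integer and let $b=\min_v|B(v,\ell)|$. For each $m\in[n]$ there are connected sets $D\subseteq U$ with*
$$|U|=m,\qquad |D|\le5\ell m/b+K^{2\ell},$$
*such that every vertex of $U$ is joined to $D$ by a path in $U$ of length at most $2\ell$. If $m=n$, the term $K^{2\ell}$ can be omitted.*

*Proof.* Let $N$ be a maximal set of vertices at pairwise distance greater than $2\ell$. A shortest-path forest rooted at $N$ splits $V$ into trees of depth at most $2\ell$. The tree rooted at $u$ contains $B(u,\ell)$, so it has between $b$ and $K^{2\ell}$ vertices.

Order the trees so that each one after the first is adjacent to an earlier one. Let $U$ consist of the first $j\le m/b$ trees and, if needed to reach size $m$, a connected piece of the next tree adjacent to them. If $j=0$, take $D=U$.

Otherwise, start $D$ at the first root. Join each later root to an earlier root by a path in $U$ of length at most $4\ell+1$. Finally add the piece, with a path of length at most $2\ell+1$ to a root. Apart from the piece, this uses at most $5\ell j$ vertices. ∎

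The next lemma adapts the covering and level-set arguments for greedy lattice animals [9, 10, 11] to graphs of finite dimension. Define
$$\Lambda=\max_{0\le x\le x^*}w(x)e^{-x^2/(2d)} .$$

**Lemma 3.** *Let $d<\infty$.*

*(i) For each $x\ge0$, with probability at least $1-n^{-2}$, every $S\in\mathcal C_G$ satisfies*
$$|\{v\in S:Z_v>x\}|\le C\big(|S|e^{-x^2/(2d)}+\log n\big).$$

*(ii) W.h.p., every $S\in\mathcal C_G$ satisfies $\sum_{v\in S}w(Z_v)\le C(\mu\Lambda|S|+\log n)$.*

*Proof.* (i) Let $\ell=\lceil e^{x^2/(2d)}\rceil$, so that $\bar\Phi(x)\le(2/\ell)^d$. Take $N$ as in Lemma 2. Each point of $N$ has at most $K^26^d$ points of $N$ within distance $5\ell$, because their balls of radius $\ell$ are disjoint and lie in one ball of radius $6\ell$.

Let $|S|=m$. Pad a tour of $S$ by repeating its last vertex, and cut it into $j=\lceil2m/\ell\rceil$ segments of $\ell$ vertices. Choose $u_i\in N$ within distance $2\ell$ of the start of segment $i$. Consecutive $u_i$ are within distance $5\ell$, and $S\subseteq\bigcup_iB(u_i,3\ell)$.

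There are at most $nC^j$ such sequences. For a fixed sequence, the number $Y$ of vertices in the union with $Z_v>x$ is binomial with mean at most $K6^dj$. Also $P(Y\ge t)\le e^{(e-1)EY-t}$. Take $t$ to be a large constant multiple of $j+\log n$, and sum over all sequences and all $m$.

(ii) Apply (i) at the $O(\log^2n)$ levels $x_i=i/\mu$ in $[0,x^*]$. For every real $z$,
$$w(z)\le w(0)+e\sum_iw(x_i)1(z>x_i).$$
We have $w(0)\le\Lambda$, and the geometric sum $\sum_iw(x_i)$ is bounded.

On $[0,x^*]$, the logarithm of $w(x)e^{-x^2/(2d)}$ has second derivative $-1/d$. This function is therefore at most $\Lambda e^{-(x-x^\circ)^2/(2d)}$, where $x^\circ$ is its maximizer on the interval. Hence $\sum_iw(x_i)e^{-x_i^2/(2d)}\le C\mu\Lambda$. Summing the bounds from (i) gives the claim. ∎

**Lemma 4.** *For every $y\ge\mu/2$, w.h.p.*
$$|\{v\in A\setminus\widehat A:X_v>y\}|\le\frac6{w(y)}\sum_{v\in\widehat A}w(Z_v)+o(k).$$
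*In particular, the left side is $o_P(k)$ if $d<\infty$ and $\mu\Lambda=o(w(y))$.*

*Proof.* Enlarge or shrink $A$ to a connected set of size $\widehat k$. Optimality of $\widehat A$ and $0\le\widehat r_v\le1$ give $\widehat r(\widehat A)\ge\widehat r(A)-|\widehat k-k|$. Thus
$$\widehat r(A\setminus\widehat A)\le\widehat r(\widehat A\setminus A)+o(\alpha k).$$
Now use Lemma 1, the identity $X_v=Z_v$ outside $A$, and $w(y)\ge\alpha$. The last assertion follows from Lemma 3(ii) and $\log n=o(\alpha k)$. ∎

## B Proof of Theorem 1

Put $s=x^*/\mu=\frac12+L/\mu^2$. If $d\ge2$, the hypothesis gives $s\le s_d-c$.

**Case 1: $d<\infty$.** Substituting $x=t\mu$ in the definition of $\Lambda$ gives
$$\log\frac{\Lambda}{w(\mu)}=\mu^2\max_{0\le t\le s}\Big(t-\min(s,1)-\frac{t^2}{2d}\Big). \tag{4}$$
The maximum is continuous in $s$, and it is negative for $\frac12\le s\le1$. For $s\ge1$ it equals $\max_{0\le t\le s}\psi(t)$. This is at most $d/2-1<0$ if $d<2$, and it is negative for $s<s_d$ if $d\ge2$. By compactness, $\Lambda\le e^{-c\mu^2}w(\mu)$.

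Take $y=\mu-\sqrt\mu$. Then $w(y)\ge e^{-\mu^{3/2}}w(\mu)$, so $\mu\Lambda=o(w(y))$.

**Case 2: $d=\infty$.** Take $y=x^*$, so that $w(y)=1$ and $\mu-y\ge c\mu$. Since $s\le1$, we have $w(z)\le e^{s\mu(z-x^*)}=e^{x^*(z-x^*)}$. Hence
$$E\sum_{v\in V}w(Z_v)\le ne^{-(x^*)^2/2}=ne^{-L}e^{-(\mu-x^*)^2/2}=o(k).$$

In both cases, Lemma 4 shows that $\widehat A$ misses only $o_P(k)$ vertices of $A$ with $X_v>y$. Since $\mu-y\to\infty$, only $o_P(k)$ vertices of $A$ have $X_v\le y$. Thus $|A\setminus\widehat A|=o_P(k)$. The theorem follows because $\widehat k=k+o(k)$. ∎

## C Proof of Theorem 2 and Corollary 1

### C.1 Proof of the Main Lemma

**Step 1: choosing a noise level.** We choose a level $x$, put $q=\bar\Phi(x)$, and let $\ell$ be the least positive integer with $\min_v|B(v,\ell)|\ge1/q$. We will arrange that $qn\to\infty$ and that:

- **(P1)** $w(x)/(\ell\,w(y))\to\infty$.
- **(P2)** W.h.p., every connected set of at most $2k$ vertices contains at most $qn/4$ vertices of $H=\{v:Z_v>x\}$.

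Suppose first that $d<\infty$. The hypothesis gives $s=x^*/\mu\ge s_d+c$. At $t=s_d$ we have $t^2=2d(t-1)$, and therefore
$$(1-1/d)t^2-(2t-1)=(t-1)(t-3)<0 .$$
If $d=2$, take $t=s_2=2$, so that $\psi(t)=0$. If $d>2$, take a constant $t$ slightly larger than $s_d$, so that $\psi(t)>0$, and put $\delta=\psi(t)/2$. In both cases we can ensure
$$t\le s,\qquad \kappa:=\frac{t^2}{2t-1}<\frac d{d-1}\le2 .$$

Set $x=t\mu$. Then $\mu\le x\le x^*$, and $t\le s$ is equivalent to $x^2/2\le\kappa L$. Hence $q\ge\alpha^2$ and $qn\ge n^{3/5}$. The lower bound on ball sizes gives $\ell\le\lceil(K/q)^{1/d}\rceil\le C\mu e^{x^2/(2d)}$. Thus
$$\frac{w(x)}\ell\ge\frac c\mu\,e^{\mu^2\psi(t)}\,w(\mu).$$
This proves (P1), since $w(y)=e^{-\sqrt\mu}w(\mu)$ if $d=2$, and $w(y)\le e^{\delta\mu^2}w(\mu)$ if $d>2$. Property (P2) follows from Lemma 3(i), because $\log n=o(qn)$ and
$$\frac{ke^{-x^2/(2d)}}{qn}\le C\sqrt L\,\alpha\,e^{(1-1/d)\kappa L}\to0 .$$

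If $d=\infty$, take $\delta=\varepsilon/2$ and $x=\mu+\varepsilon\sqrt L$. Then $x\le(1-\varepsilon/4)\sqrt{2L}\le x^*$. Hence $q/\alpha\to\infty$, which gives (P2). Moreover $\ell\le CL$ and $w(x)/w(y)=e^{\delta\mu\sqrt L}$, which gives (P1).

**Step 2: connecting the large noise values.** W.h.p., $qn/2\le|H|\le2qn$. Lemma 2 with $m=n$ provides a connected set of at most $5\ell qn$ vertices within distance $2\ell$ of every vertex. Joining each vertex of $H$ to it gives a connected set $W\supseteq H$ with $|W|\le9\ell qn$. By (P2), $|W|>2k$.

We also need a bound on the diameter of $G$. Since $d\ge2$, every ball of radius $\lceil\sqrt n\rceil$ has at least $n/K$ vertices. At most $K$ such balls can be disjoint, so the diameter is $O(\sqrt n)=o(k)$.

**Step 3: the exchange.** Suppose a connected set $T$ contains $\{v\in\widehat A:X_v>y\}$ and has $|T|<(1-\theta)k$. By Lemma 1,
$$\widehat r(T)\ge\widehat r(\widehat A)-2\widehat k\,w(y).$$
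By (P2), $|H\setminus T|\ge qn/4$.

Cut a tour of $W$ into segments of at most $j=\lfloor\theta k/2\rfloor$ vertices, using at most $3|W|/j\le27\ell qn/j$ segments. One segment visits at least $j/(108\ell)$ distinct vertices of $H\setminus T$. Add this segment to $T$, together with a shortest path joining the two. The resulting connected set $T'$ has at most $(1-\theta/2)k+o(k)\le\widehat k$ vertices.

Every $v\in H$ has $X_v\ge Z_v>x$. By Lemma 1 and (P1),
$$\widehat r(T')\ge\widehat r(\widehat A)-2\widehat k\,w(y)+\frac{j\,w(x)}{324\,\ell}>\widehat r(\widehat A).$$
Enlarging $T'$ to size $\widehat k$ contradicts the optimality of $\widehat A$. ∎

### C.2 Proof of Theorem 2

All the bounds on $\widehat A$ are immediate when $\widehat A\cap A=\varnothing$. We therefore assume that $\widehat A$ meets $A$. Then every component of $\widehat A\setminus A$ has a neighbor in $A$.

**A construction for (a) and (c).** Let $D$ be a deterministic connected set of $o(k)$ vertices within distance $R\ge1$ of every vertex of $A$. Given an integer $M\ge1$, let $T$ be the union of:

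- the set $D$;
- each component of $\widehat A\setminus A$ with more than $M$ vertices, together with a path of length at most $R+1$ joining it to $D$;
- a path of length at most $M+R$ to $D$ from each vertex that has $X_v>y$ and lies within distance $M$ of $A$.

The set $T$ is connected. Components with at most $M$ vertices lie within distance $M$ of $A$, so $T$ contains $\{v\in\widehat A:X_v>y\}$. If $Y$ is the number of paths of the third kind, then
$$|T|\le\Big(1+\frac{R+1}M\Big)|\widehat A\setminus A|+(M+R)Y+o(k),\qquad EY\le kK^Me^{-(y-\mu)^2/2}. \tag{5}$$

**Part (a).** For a thick anomaly we may take $R=o(\mu^2)$. Put $M=\lceil\mu\sqrt R\rceil$, so that $R=o(M)$ and $M=o(\mu^2)$. For every $2<d\le\infty$ we have $y-\mu\ge c\mu$, and hence $(M+R)EY=o(k)$.

By (5) and the Main Lemma, $|\widehat A\setminus A|\ge k-o_P(k)$. Since $\widehat k=k+o(k)$, this gives $|\widehat A\cap A|=o_P(k)$.

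For existence, apply Lemma 2 with $m=k$ and $\ell=\lceil\mu\rceil$, and take $A=U$. Here $b\ge\ell^2/K$. Also $K^{2\ell}=n^{o(1)}$, because $\mu\le\sqrt{2L}$. Thus $|D|=o(k)$, and $A$ is thick.

**Part (c).** Choose $\ell\le CL$ with $b\ge\alpha^{-2}$, and apply Lemma 2 with $m=n$. This gives a set $D$ of size at most $5\ell\alpha^2n=o(k)$ within distance $R=2\ell$ of every vertex.

Put $M=\lceil\delta^2L/(4\log K)\rceil$. Then $(R+1)/M\le C$ and
$$(M+R)EY\le CLk\,e^{-\delta^2L/4}=o(k).$$
By (5) and the Main Lemma, $|\widehat A\setminus A|\ge ck$ w.h.p.

**Part (b).** Apply Lemma 2 with $m=k$ and the constant $\ell=\lceil20K\rceil$. This gives connected sets $D_0\subseteq A$ with $|A|=k$ and $|D_0|\le k/2$. A shortest-path forest inside $A$ rooted at $D_0$ has depth at most $2\ell$. Its set $Q$ of leaves outside $D_0$ therefore has $|Q|\ge k/(4\ell)$. The set $A\setminus Q$ is connected, and every vertex of $Q$ has a neighbor in it.

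Obtain $T$ from $A\cup\widehat A$ by deleting each $v\in Q$ that has $X_v\le y$ and no neighbor in $\widehat A\setminus A$. Then $T$ is connected and contains $\{v\in\widehat A:X_v>y\}$. Since $y-\mu\to0$, the number of vertices of $Q$ with $X_v\le y$ is $|Q|/2+o_P(k)$. Hence
$$|T|\le k-|Q|/2+K|\widehat A\setminus A|+o_P(k).$$
The Main Lemma gives $K|\widehat A\setminus A|\ge k/(8\ell)-o_P(k)$. ∎

### C.3 Proof of Corollary 1

Suppose no such $\mu_0$ exists. Then there are counterexamples $(\alpha^{(j)},\mu^{(j)})$ with $\mu^{(j)}\to\infty$, and the upper bound on $\mu^{(j)}$ forces $\alpha^{(j)}\to0$. From each, choose an instance with expected overlap greater than $\eta|A|$. Take its number of vertices so large that the resulting sequence satisfies (1) and $\mu\le(1-\varepsilon/2)\mu_d$. Cubes are thick, so this contradicts Theorem 2(a). ∎

## D Proof of Theorem 3

Let $\partial A$ be the connected set formed by the four sides of $A$. Every $J\subseteq A$ lies in a connected set $F(J)$ with
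$$\partial A\subseteq F(J)\subseteq A,\qquad |F(J)|\le C\sqrt{(|J|+1)k}.$$
To construct it, take $\partial A$, rows of $A$ at spacing $\lceil\sqrt{k/(|J|+1)}\rceil$, and a vertical path from each vertex of $J$ to the nearest such row.

Let $U=\{v\in A:X_v>\mu\}$ and $J=\{v\in A:|X_v-\mu|\le\mu^{-1/2}\}$. Then $|J|=o_P(k)$.

**Upper bound.** We may assume that $\widehat A$ meets $A$, so that each component of $\widehat A\setminus A$ has a neighbor in $\partial A$. Let $S$ attain $\mathrm{St}$, and pick $v_0\in S$. The set
$$T=(\widehat A\setminus A)\cup S\cup F(J\cup\{v_0\})$$
is connected, and it contains every $v\in\widehat A$ with $X_v>\mu-\mu^{-1/2}$. The Main Lemma gives $|\widehat A\setminus A|+\mathrm{St}\ge k-o_P(k)$. Therefore $|\widehat A\cap A|\le\mathrm{St}+o_P(k)$.

**Lower bound.** Here $s\ge2$ and $\psi(t)=-(t-2)^2/4$, so the identity (4) gives $\Lambda=w(\mu)$. For $y'=\mu+\mu^{-1/2}\le x^*$ we get
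$$\mu\Lambda/w(y')=\mu e^{-\sqrt\mu}\to0 .$$
Lemma 4 and $|J|=o_P(k)$ now give $|U\setminus\widehat A|=o_P(k)$. In particular, w.h.p. there is a vertex $v_1\in\widehat A\cap A$.

Either $\widehat A\subseteq A$, or every component of $\widehat A\cap A$ meets $\partial A$. In both cases
$$(\widehat A\cap A)\cup F\big((U\setminus\widehat A)\cup\{v_1\}\big)$$
is a connected subset of $A$ containing $U$. Hence $\mathrm{St}\le|\widehat A\cap A|+o_P(k)$.

**Bounds on $\mathrm{St}$.** We have $\mathrm{St}\ge|U|=k/2+o_P(k)$. For the other bound, $\partial A$ and every third row form a connected set of $k/3+O(\sqrt k)$ vertices, adjacent to all remaining vertices of $A$. Adding the rest of $U$ costs $k/3+o_P(k)$ further vertices. ∎

## E Proofs of Theorem 4 and Proposition 1

*Proof of Theorem 4.* Put $u=\sqrt{2L}\le x^*$ and $\rho=\mu/u\le1-\varepsilon$. Since $\bar\Phi(u-1)/\alpha\to\infty$, w.h.p. more than $\widehat k$ vertices have $X_v>u-1$. One of them has $\widehat r_v\le\tau$. Hence
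$$\tau\ge\tau_0:=\tfrac13w(u-1)=\tfrac13e^{-\mu}w(u),\qquad \tau_0\ge\alpha/3 .$$

We have $w(u)=e^{-(u-\mu)^2/2}$, and $w(x)\le e^{(1-\rho)\mu(x-x^*)}$ for all $x$. Taking the Gaussian expectation of this bound, and separately inserting it in the definition of $\Lambda$, gives
$$\frac{E\,w(\mu+Z)}{w(u)}\le\exp\Big(-\frac{\mu u}2(1-\rho)^3\Big),$$
$$\frac{\Lambda}{w(u)}\le\exp\Big(-\frac{\mu u}2(1-\rho)\big[1+\rho-d\rho(1-\rho)\big]\Big),$$
where $Z\sim N(0,1)$. For $d\le5$, the bracket is at least $1-4\rho+5\rho^2\ge\frac15$. Both ratios are thus at most $e^{-c\mu u}$. Since $u\to\infty$, we obtain $E\,w(\mu+Z)=o(\tau_0)$ and $\mu\Lambda=o(\tau_0)$.

Write $\widetilde A=\widetilde A_{\rm GMM}$. Its objective value is positive, because some responsibility exceeds $\tau$. By Lemma 1, Lemma 3(ii) and Markov's inequality,
$$\tau_0|\widetilde A|\le\widehat r(\widetilde A)\le2\sum_{v\in A}w(X_v)+2\sum_{v\in\widetilde A}w(Z_v)\le o_P(\tau_0k)+o(\tau_0)|\widetilde A|+C\log n .$$
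Since $\log n=o(\tau_0k)$, it follows that $|\widetilde A|=o_P(k)$. ∎

*Proof of Proposition 1.* Counting padded tours shows that there are at most $nK^{4k}$ connected sets of size at most $2k$. By a Gaussian union bound, w.h.p. all of them satisfy
$$\Big|\sum_{v\in S}Z_v-\sum_{v\in A}Z_v\Big|\le C\sqrt{k\,|S\triangle A|}.$$

Enlarge or shrink $A$ to a connected set $A'$ of size $\widehat k$. Put $h=|\widehat A_{\rm lin}\triangle A|$ and $h_0=|\widehat k-k|=|A'\triangle A|\le h$. Then
$$|A'\cap A|-|\widehat A_{\rm lin}\cap A|=(h-h_0)/2 .$$
Comparing the scores of $\widehat A_{\rm lin}$ and $A'$ gives $\mu(h-h_0)/2\le2C\sqrt{kh}$. Thus $h\le\max(2h_0,\,64C^2k/\mu^2)$. By Lemma 1 and (1), $h_0=o(k/\mu^2)$, which completes the proof. ∎
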